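# THE DIFFERENTIAL INCLUSION BEHIND THE INERTIAL PROXIMAL METHOD MAY HAVE NO NONCONSTANT SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial proximal method is derived from the inclusion $\ddot x+\gamma\dot x+T(x)\ni0$, with $T$ maximal monotone. On every separable infinite-dimensional Hilbert space we construct a strongly monotone, uniformly continuous $T$ for which this inclusion has no nonconstant solution, on any interval and for any damping. The operator can be made $N$-cyclically monotone for any prescribed $N$, and our condition on its modulus of continuity is sharp. By contrast, for the subdifferential of a closed convex function, a unique local solution starts from a dense set of interior points of the domain. For operators bounded on bounded sets, we also show that locally bounded iterates have weak limits, as the time step vanishes, which solve the inclusion with $T$ replaced by its enlargement.

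**AMS Subject Classification:** 34G25, 47H05, 90C25

**Key Words:** monotone operators, enlargements, inertial proximal method, second-order evolution, Peano's theorem, cyclic monotonicity

## 1. Introduction and Preliminaries

Let $\mathcal H$ be a separable real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $T$ be a maximal monotone operator on $\mathcal H$. For the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x), \tag{1.1}$$

Alvarez [1] and Alvarez and Attouch [2] introduced the inertial proximal method

$$\lambda_kT(x_{k+1})+x_{k+1}-x_k-\alpha_k(x_k-x_{k-1})\ni0. \tag{1.2}$$

It is an implicit finite difference scheme for

$$\ddot x(t)+\gamma\dot x(t)+T(x(t))\ni0,\qquad \gamma\ge0. \tag{1.3}$$

Moudafi and Elisabeth [17] allowed errors by means of the enlargement of Burachik, Iusem and Svaiter [11],

$$T^\varepsilon(x)=\{v:\ \langle v-w,x-y\rangle\ge-\varepsilon\ \text{ whenever } w\in T(y)\}. \tag{1.4}$$

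Under the criterion $\sum\lambda_k\varepsilon_k<+\infty$, they studied

$$\lambda_kT^{\varepsilon_k}(x_{k+1})+x_{k+1}-x_k-\alpha_k(x_k-x_{k-1})\ni0. \tag{1.5}$$

Both algorithms make sense for every maximal monotone $T$, and [17] states (1.3) in the same generality. We ask whether (1.3) has trajectories in that generality, and what (1.5) approximates. A *solution* of (1.3) will be a curve of class $W^{2,1}_{loc}$, on an interval of positive length, which satisfies (1.3) almost everywhere. If $T$ is single-valued and continuous, it is of class $C^2$.

Maximal monotonicity alone yields an existence theory for $\dot x+T(x)\ni0$ and for $\ddot x\in T(x)$, see [10], [9]. For (1.3), existence is clear when $T$ is Lipschitz continuous, for instance cocoercive [2] or replaced by a Yosida approximation [7]. For subdifferentials in finite dimension, solutions whose acceleration is a measure were obtained by Schatzman [20], see also [6], [16]. On the negative side, Godunov [13], Shkarin [21], and Hájek and Johanis [14] constructed continuous first-order equations in infinite dimension which have no solution at all. Shkarin did so with a sharp modulus of continuity. No equation $\dot x+T(x)=0$ with $T$ continuous and monotone can behave in this way. We show that monotonicity gives no such protection to (1.3).

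By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,+\infty[$ which vanishes at $0$ and only there. The relevant condition is

$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}<+\infty. \tag{1.6}$$

It holds for $r^\theta$ with $0<\theta<1$. For $\omega(r)\sim r\log^p(1/r)$ it holds exactly when $p>2$.

An *$N$-cycle* is a family $x^1,\dots,x^N$, with $x^{N+1}=x^1$ and repetitions allowed. A map $T$ is *$N$-cyclically monotone* if $\sum_p\langle Tx^p,x^p-x^{p+1}\rangle\ge0$ for all $N$-cycles. By Rockafellar's theorem, a maximal monotone operator has this property for all $N$ if and only if it is a subdifferential [10].

Section 2 contains the operator without trajectories and the study of the limits of (1.5). Section 3 treats convex minimization. It shows in particular that the finite number $N$ in Theorem 2.1 cannot be replaced by infinity.

## 2. The Main Results

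### 2.1. A Nonexistence Result

**Theorem 2.1.** *Let $\mathcal H$ be separable and infinite-dimensional. Let $\omega$ be a modulus satisfying (1.6), let $N\ge2$, and let $0<\delta\le\frac14$. There is a map $B:\mathcal H\to\mathcal H$ with*

$$|Bx|\le\delta,\qquad |Bx-Bx'|\le\delta\,\omega(|x-x'|),$$

*such that $T=I+B$ has the following properties.*

1. *For every $N$-cycle,*
$$\sum_p\langle Tx^p,x^p-x^{p+1}\rangle\ge\frac14\sum_p|x^p-x^{p+1}|^2. \tag{2.7}$$
*In particular, $T$ is maximal monotone and strongly monotone, and has a unique zero $\bar x$.*
2. *On any interval of positive length, and for any continuous real functions $\gamma$ and $\beta>0$, the only solution of*
$$\ddot x+\gamma(t)\dot x+\beta(t)T(x)=0 \tag{2.8}$$
*is $x\equiv\bar x$.*

The construction uses a map whose stiffness in the $n$-th coordinate depends on the size of the $n$-th tail of its argument. Along any continuous curve, this stiffness tends to infinity with $n$. We use it to impose on the remote coordinates a boundary value problem which has no solution.

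*Proof.* **Step 1: weights.** The numbers $\kappa_k=(2^k\omega(2^{-k}))^{-1/2}$ are nonincreasing by concavity and summable by (1.6). Put $\mu_0=0$ and define $\mu_k$, for $k\ge1$, by

$$\mu_k^{-1/2}=\sum_{l\ge1}\frac{\kappa_l}{l}\min(1,l/k)^2 .$$

The right-hand side is at least $\kappa_k/2$, and its sum over $k$ is at most $2\sum\kappa_l$. Hence

$$\mu_k\le4\cdot2^k\omega(2^{-k}),\qquad \sum_{k\ge1}\mu_k^{-1/2}<+\infty. \tag{2.9}$$

Moreover, $\mu_k$ is nondecreasing and $\mu_k/k^4$ is nonincreasing. Set

$$m_k=\mu_{k+1}-\mu_k,\qquad \bar m_l=\sum_{k\ge l}2^{l-k}m_k .$$

For $k\ge l\ge1$ we have $0\le m_k\le15\mu_k/k\le15(k/l)^3\mu_l/l$. Using also $\bar m_l=m_l+\bar m_{l+1}/2$, we obtain

$$\bar m_l\le C\mu_l/l,\qquad \sum_{k<l}\bar m_k\le2\mu_l+\bar m_l\le C\mu_l\qquad(l\ge1). \tag{2.10}$$

Let $\chi(r)=\min(1,\max(2-r,0))$ and $\nu(r)=\sum_{k\ge0}m_k\chi(2^kr)$. The function $\nu$ is nonincreasing, finite for $r>0$, and satisfies

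$$\nu(r)\ge\mu_{k+1}\quad\text{if } r\le2^{-k}. \tag{2.11}$$

We use the convention $\nu(0)\cdot0=0$.

**Step 2: the basic map.** Let $Y=\ell^2(\mathbb N;\mathbb C)$, viewed as a real Hilbert space. Define

$$r_n(y)=\Big(\sum_{l\ge n}|y_l|^2\Big)^{1/2},\qquad M(y)=\big(\nu(r_n(y))\,y_n\big)_n .$$

Then $M=\sum_km_kF_k$, where $F_k(y)_n=\chi(2^kr_n(y))y_n$. The multiplier defining $F_k(y)$ is supported on a tail of indices on which $y$ has norm less than $2^{1-k}$. Thus $|F_k|\le2^{1-k}$, and $M$ is bounded.

Each $F_k$ is $3$-Lipschitz. Indeed, let $\chi_n,\chi'_n$ be the multipliers for $y,y'$. Their supports are tails, so we may assume that the first contains the second. Since $|\chi_n-\chi_n'|\le2^k|y-y'|$, the claim follows from

$$\chi_ny_n-\chi'_ny'_n=(\chi_n-\chi_n')y_n+\chi_n'(y_n-y_n').$$

If $2^{-l-1}<|y-y'|\le2^{-l}$ with $l\ge1$, then (2.9) and (2.10) give

$$|M(y)-M(y')|\le2^{-l}(3\mu_l+4\bar m_l)\le C\,\omega(|y-y'|).$$

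Since $M$ is bounded, this estimate extends to all $y,y'$.

Let $y^+$ be obtained by taking the positive parts of the real and imaginary parts of all coordinates of $y$, and let $y^-=y^+-y$. With $\eta=1/(4N)$ and $e=((1+\mathrm i)2^{-n})_n$, put

$$G_1(y)=(1+\mathrm i\eta)M(y),\qquad G_2(y)=M(y^+)+e.$$

Both maps are bounded and have modulus of continuity at most $C\omega$.

**Step 3: cycles.** We claim that, for $G=M$, $G_1$ or $G_2$ and every $N$-cycle in $Y$,

$$\sum_p\langle G(y^p),w^p\rangle\ge-C_N\sum_p|w^p|^2,\qquad w^p=y^p-y^{p+1}. \tag{2.12}$$

Put $\bar w_n=\sum_p|w^p_n|$ and $R_n=\max_pr_n(y^p)$. Then $0\le R_n-r_n(y^p)\le r_n(\bar w)$. Indices with $R_n=0$ contribute nothing and will be ignored. Freeze the coefficients by setting

$$\Lambda y=(\nu(R_n)y_n)_n,\qquad \|y\|_*^2=\sum_n\nu(R_n)|y_n|^2,\qquad E^p=M(y^p)-\Lambda y^p.$$

All the sums below are finite, because $M(y^p)$ dominates $\Lambda y^p$ coordinatewise.

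Partition the indices into $S_0=\{n:R_n\ge1\}$ and $S_l=\{n:2^{-l}\le R_n<2^{1-l}\}$, $l\ge1$. Let $d_l$ be the norm of $\bar w$ on $S_l$, and let $D_l^2=\sum_{j\ge l}d_j^2$. On $S_l$ we have $r_n(\bar w)\le D_l$ and $\nu(R_n)\ge\mu_l$.

Fix $p$ and consider, on $S_l$, the vector with coordinates

$$\big(\chi(2^kr_n(y^p))-\chi(2^kR_n)\big)y^p_n .$$

It vanishes if $k<l$. For $k\ge l$, its norm is at most $\min(2D_l,2^{1-k})$. If $k\ge l+2$ and it is not zero, then $D_l\ge2^{-l}-2^{1-k}\ge2^{-l-1}$. So for every $k\ge l$ its norm is at most $4\cdot2^{l-k}D_l$. Consequently, the norm of $E^p$ on $S_l$ is at most $4\bar m_lD_l$.

Since $D_l\le D_{l+1}+d_l$, we get for every $s>0$

$$\sum_n|E^p_n|\bar w_n\le4\sum_l\bar m_lD_ld_l\le s\sum_l\bar m_lD_{l+1}^2+\Big(4+\frac4s\Big)\sum_l\bar m_ld_l^2 .$$

By (2.10),

$$\sum_l\bar m_lD_{l+1}^2=\sum_jd_j^2\sum_{l<j}\bar m_l\le C\sum_j\mu_jd_j^2,\qquad \Big(4+\frac4s\Big)\bar m_l\le s\mu_l+C_s .$$

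Therefore

$$\sum_n|E^p_n|\bar w_n\le(C+1)s\|\bar w\|_*^2+C_s|\bar w|^2. \tag{2.13}$$

For the frozen operator we have

$$\sum_p\langle\Lambda y^p,w^p\rangle=\frac12\sum_p\|w^p\|_*^2\ge\frac1{2N}\|\bar w\|_*^2,$$

and, as $\sum_pw^p=0$,

$$\Big|\sum_p\langle\mathrm i\Lambda y^p,w^p\rangle\Big|=\Big|\sum_p\langle\mathrm i\Lambda(y^p-y^1),w^p\rangle\Big|\le\|\bar w\|_*^2 .$$

Choose $s$ with $2N(C+1)s\le1/(4N)$. Then (2.13) and $|\bar w|^2\le N\sum_p|w^p|^2$ give (2.12) for $M$ and $G_1$.

For $G_2$, the constant $e$ contributes zero. Moreover, $\langle M(y^+),y^-\rangle=0$ and $\langle M(y^+),(y')^-\rangle\ge0$ for all $y,y'$. The left-hand side of (2.12) is thus at least the corresponding sum for $M$ and the cycle $((y^p)^+)_p$. Since $y\mapsto y^+$ is nonexpansive, the claim follows.

**Step 4: the operator.** Identify $\mathcal H$ with the Hilbert sum of countably many copies of $Y$, and let $P_j$ be the projection on the $j$-th copy. Enumerate all pairs $(\sigma_j,J_j)$, where $\sigma_j$ is a real coordinate functional of $\mathcal H$ and $J_j$ is a nonempty open interval with rational endpoints.

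In $J_j$ choose three open intervals with disjoint closures. Let $a_j,b_j:\mathbb R\to[0,1]$ be Lipschitz functions, with $a_j>0$ exactly on the two outer intervals and $b_j>0$ exactly on the middle one. Define, with values in the $j$-th copy,

$$B_j(x)=a_j(\sigma_j(x))\,G_1(P_jx)+b_j(\sigma_j(x))\,G_2(P_jx).$$

In a cycle sum for $B_j$, freezing $a_j$ and $b_j$ at the first point produces an error of at most a constant times $\sum_p|x^p-x^{p+1}|^2$, because $G_1,G_2$ are bounded. Hence there is $C_j$ such that $B_j$ is bounded by $C_j$, has modulus $C_j\omega$, and satisfies (2.12) on $\mathcal H$ with constant $C_j$.

Choose $c_j>0$ with $\sum c_jC_j\le\delta$, and put $B=\sum c_jB_j$. The bounds on $B$ follow, and so does (2.7), since the cycle sum of $I$ equals $\frac12\sum_p|x^p-x^{p+1}|^2$. Cycles with two distinct points give strong monotonicity. A continuous monotone map on $\mathcal H$ is maximal, which completes the proof of property 1.

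**Step 5: reduction to one copy.** Suppose that $x$ is a nonconstant solution of (2.8). There are a coordinate functional $\sigma$ and a compact time interval on which $\sigma(\dot x)\neq0$. After shortening this interval, the scalar equation $\ddot\phi+\gamma\dot\phi+\beta\phi=0$ has a solution on it with $0<\phi\le1$. Choose $j$ such that $\sigma_j=\sigma$ and $J_j$ lies in the range of $\sigma(x(\cdot))$.

Write $y=P_jx=\phi z$, and introduce a new time $\theta$ by $\dot\theta=\phi^{-2}\exp(-\int\gamma)$. Denoting $d/d\theta$ by a prime, we have $\ddot y+\gamma\dot y+\beta y=\phi\dot\theta^2z''$. Thus $z$ is of class $C^2$ and

$$z_n''+a(\theta)(1+\mathrm i\eta)\nu_nz_n+b(\theta)\big(\nu_n^+z_n^++e_n/\phi\big)=0, \tag{2.14}$$

where $\nu_n=\nu(r_n(y))$ and $\nu_n^+=\nu(r_n(y^+))$. The functions $a,b\ge0$ are continuous. There are open intervals $U_1<U_2<U_3$ with disjoint closures such that

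$$\{a>0\}=U_1\cup U_3,\qquad \{b>0\}=U_2 .$$

Both $\nu_n$ and $\nu_n^+$ are at least $\nu(r_n(z))$. The range of $z$ is compact, so $r_n(z)\to0$ uniformly. Hence $\nu_n,\nu_n^+\to+\infty$ uniformly in $\theta$.

**Step 6: a tail of $z$ vanishes somewhere in $U_1$ and somewhere in $U_3$.** Put $c_0=1+2/\eta$ and

$$W_n=\operatorname{Re}(\bar z_nz_n')-\frac2\eta\operatorname{Im}(\bar z_nz_n').$$

Outside $U_2$, equation (2.14) gives

$$W_n'=|z_n'|^2+a\nu_n|z_n|^2,\qquad |W_n|\le c_0|z_n||z_n'|. \tag{2.15}$$

Fix a compact interval $K\subset U_1$ of positive length, on which $a\ge a_0>0$. Let $Z=(z_n)_{n\ge n_0}$ and $W=\sum_{n\ge n_0}W_n$. Then $W$ is of class $C^1$, and on $K$

$$W'\ge|Z'|^2+a_0\nu(|Z|)|Z|^2,\qquad |W|\le c_0|Z||Z'|.$$

Given $k_0$, we have $|Z|\le1$ and $|W|\le16^{-k_0}$ on $K$ once $n_0$ is large. Consider a point where $16^{-k-1}<|W|\le16^{-k}$, and use (2.11).

- If $|Z|\le2^{-k}$, then $W'\ge2\sqrt{a_0\mu_{k+1}}\,|W|/c_0$.
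- If $|Z|>2^{-k}$, then $W'\ge a_0\mu_14^{-k}\ge a_0\mu_14^k|W|$.

Since $W$ is nondecreasing, these points form at most two intervals, on each of which $\log|W|$ varies by at most $\log16$. The set $\{W\ne0\}\cap K$ therefore has length at most

$$C\sum_{k\ge k_0}\big(\mu_{k+1}^{-1/2}+4^{-k}\big),$$

with $C$ independent of $k_0$ and $n_0$. By (2.9), this is less than the length of $K$ for large $k_0$. Then $W$ vanishes on a subinterval, and so do $W'$ and $Z$.

The same argument applies in $U_3$. We obtain points $\theta_1\in U_1$ and $\theta_3\in U_3$ at which $z_n=0$ for all large $n$.

**Step 7: approximate Dirichlet conditions.** Let $\theta_-=\sup U_1$ and $\theta_+=\inf U_3$. For large $n$, (2.15) yields

$$Q_n:=\int_{\theta_1}^{\theta_-}\big(|z_n'|^2+a\nu_n|z_n|^2\big)\le c_0|z_n(\theta_-)||z_n'(\theta_-)|.$$

Fix a small $s>0$. For large $n$ we have $a\nu_n\ge s^{-2}$ on $[\theta_--2s,\theta_--s]$, so $|z_n|^2\le sQ_n$ at some point of that interval. By the Cauchy–Schwarz inequality,

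$$|z_n(\theta_-)|^2\le\big(\sqrt{sQ_n}+\sqrt{2sQ_n}\big)^2\le6sc_0|z_n(\theta_-)||z_n'(\theta_-)|.$$

The point $\theta_+$ is treated symmetrically. As $s$ is arbitrary, there are numbers $\epsilon_n\to0$ such that, for large $n$,

$$|z_n(\theta_\pm)|\le\epsilon_n|z_n'(\theta_\pm)|. \tag{2.16}$$

**Step 8: the contradiction.** On $[\theta_-,\theta_+]$ we have $a=0$. There, both $u=\operatorname{Re}z_n$ and $u=\operatorname{Im}z_n$ satisfy

$$u''=-b\,\big(\nu_n^+u^++2^{-n}/\phi\big).$$

Thus $u$ is concave, strictly concave on $U_2$, and affine on each side of $U_2$. Let $V$ be the largest of the four numbers $|u'(\theta_\pm)|$. Strict concavity gives $V>0$. By (2.16) and concavity, $\psi:=u+2\epsilon_nV\ge0$ on $[\theta_-,\theta_+]$.

On a fixed compact subinterval of $U_2$, the coefficient $b\nu_n^+$ tends uniformly to infinity. By Sturm's comparison argument, $u$ cannot stay positive there when $n$ is large. Hence $\psi\le2\epsilon_nV$ at some point of $U_2$.

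Let $L=\theta_+-\theta_-$, and let $g>0$ be the distance from $U_2$ to $\{\theta_-,\theta_+\}$. The maximum of a nonnegative concave function on $[\theta_-,\theta_+]$ is at most $L/g$ times its value at any point of $U_2$. So

$$0\le\psi\le2\epsilon_nVL/g .$$

Since $\psi$ is affine on the two end intervals of length $g$, we get $|u'(\theta_\pm)|\le2\epsilon_nVL/g^2$ for both choices of $u$. Thus $V\le2\epsilon_nVL/g^2$, which is impossible for large $n$.

Every solution is therefore constant, and a constant solution is a zero of $T$. □

Such operators occur near every maximal monotone operator.

**Corollary 2.1.** *On a separable infinite-dimensional Hilbert space, every maximal monotone operator $A$ is a limit, in the sense of pointwise convergence of resolvents, of strongly monotone, uniformly continuous operators for which (1.3) has no nonconstant solution.*

*Proof.* Let $A_\lambda$ be the Yosida approximation of $A$, let $\Pi_n=P_1+\dots+P_n$, and put $T_n=\Pi_nA_\lambda\Pi_n+T/n$. In Step 5, infinitely many indices $j$ are available. For $j>n$, the equation for $P_jx$ is the one studied there, with $\beta=1/n$. So $T_n$ has no nonconstant trajectory.

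Since $T_n\to A_\lambda$ pointwise, the resolvents converge. Those of $A_\lambda$ converge to those of $A$ as $\lambda\to0$. A diagonal argument on a countable dense set concludes the proof. □

Osgood's classical argument shows that (1.6) cannot be weakened.

**Proposition 2.1.** *Suppose that the integral in (1.6) diverges and that $|Tx-Tx'|\le\tilde\omega(|x-x'|)$, where $\tilde\omega(r)=C(r+\omega(r))$. Then (1.3) has a unique solution on $[0,+\infty[$ for all initial data $(x_0,v_0)$.*

*Proof.* The integral also diverges for $\tilde\omega$, since $\tilde\omega\le C'\omega$ on $[0,1]$. With $k(t)=\int_0^te^{-\gamma s}ds\le t$, the problem reads

$$x(t)=x_0+k(t)v_0-\int_0^tk(t-s)T(x(s))\,ds .$$

Define $x_n$ by the same equation with $x_n(s-1/n)$ under the integral, and $x_n=x_0$ for negative times. As $T$ has linear growth, these curves are equi-Lipschitz on any bounded interval. There, $d=|x_n-x_m|$ satisfies

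$$d(t)<\epsilon+\int_0^t(t-s)\tilde\omega(d(s))\,ds,$$

with $\epsilon\to0$ as $n,m\to\infty$. Hence $d\le R$, where $\ddot R=\tilde\omega(R)$, $R(0)=\epsilon$ and $\dot R(0)=0$. Since $\dot R^2\le2R\tilde\omega(R)$, the time that $R$ needs to reach any fixed positive level tends to infinity as $\epsilon\to0$. So $(x_n)$ converges to a solution. The same comparison gives uniqueness. □

**Remark 2.1.** Several ingredients of Theorem 2.1 have antecedents. Summing countably many obstructions to exclude all time intervals is a device from the work on Peano's theorem [13], [21], [14]. The map $M$ resembles the nonlinear multipliers of Kalton and Peck [15]. Step 6 is an energy argument for a dead core, as in [4], and Step 8 is an obstruction of Ambrosetti–Prodi type [3]. Step 3 is what makes these mechanisms compatible with monotonicity.

### 2.2. A Weak Convergence Result

Fix $(x_0,v_0)$ and a time step $h>0$. In (1.5), take $\alpha_k=1/(1+\gamma h)$, $\lambda_k=h^2\alpha_k$ and $x_{-1}=x_0-hv_0$. With $u_k=(x_k-x_{k-1})/h$, the method becomes

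$$u_{k+1}-u_k+\gamma hu_{k+1}+hg_{k+1}=0,\qquad g_{k+1}\in T^{\varepsilon_k}(x_{k+1}). \tag{2.17}$$

The tolerances may depend on $h$, and we assume that $\sum_k\varepsilon_k\to0$ as $h\to0$. Let $x^h$ be the piecewise affine curve with $x^h(kh)=x_k$.

**Theorem 2.2.** *Let $T$ be maximal monotone, everywhere defined, and bounded on bounded sets. Assume that the curves $x^h$ are bounded on bounded intervals, uniformly for small $h$. Then every sequence $h\to0$ has a subsequence along which $x^h(t)\rightharpoonup x(t)$ for all $t\ge0$. The limit belongs to $W^{2,\infty}_{loc}$, has initial data $(x_0,v_0)$, and satisfies*

$$\ddot x(t)+\gamma\dot x(t)+T^{\varepsilon(t)}(x(t))\ni0\quad\text{a.e.} \tag{2.18}$$

*Here $\varepsilon\ge0$ is locally bounded and, for every $\tau>0$,*

$$\int_0^\tau(\tau-t)\,\varepsilon(t)\,dt\le\liminf_{h\to0}\int_0^\tau(\tau-t)\,|\dot x^h-\dot x|^2dt. \tag{2.19}$$

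*Proof.* If $g\in T^1(x)$, $|v|=1$ and $w\in T(x+v)$, then $\langle g,v\rangle\le1+|w|$. So $T^1$ is bounded on bounded sets. The step function $g^h$, equal to $g_{k+1}$ on $]kh,(k+1)h]$, is thus locally bounded uniformly in $h$. By (2.17), so are the velocities, and $u_{k+1}-u_k=O(h)$.

Let $y^h$ solve $\ddot y^h+\gamma\dot y^h=-g^h$ with data $(x_0,v_0)$. The piecewise affine interpolant $u^h$ of $(u_k)$ satisfies $\dot u^h+\gamma u^h=-g^h+O(h)$. Therefore, on bounded intervals,

$$|y^h-x^h|+|\dot y^h-\dot x^h|=O(h).$$

Along a subsequence, $g^h\rightharpoonup g$ in $L^2_{loc}$. Let $x$ solve $\ddot x+\gamma\dot x=-g$ with the same data. Then $d^h=y^h-x$ and $\dot d^h$ tend weakly to zero at each time. Along a further subsequence, $\langle g^h-g,d^h\rangle$ has a weak-star limit $\varepsilon$ in $L^\infty_{loc}$.

For $w\in T(y)$, definition (1.4) gives

$$-o(1)\le\langle g^h-w,y^h-y\rangle=\langle g^h-g,d^h\rangle+\langle g^h-w,x-y\rangle+\langle g-w,d^h\rangle .$$

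In the limit, $\langle g-w,x-y\rangle\ge-\varepsilon$ almost everywhere. The graph of $T$ is separable, so the exceptional set can be chosen independently of $(y,w)$. Choosing $y+w=x(t)+g(t)$, as Minty's theorem allows, shows that $\varepsilon(t)\ge0$. This proves (2.18).

Finally, with $D=\frac12|d^h|^2$, we have

$$\langle g^h-g,d^h\rangle=|\dot d^h|^2-\ddot D-\gamma\dot D,\qquad \int_0^\tau(\tau-t)(\ddot D+\gamma\dot D)\,dt=D(\tau)+\gamma\int_0^\tau D\ge0 .$$

Inequality (2.19) follows. □

**Remark 2.2.** 1. The function $\varepsilon$ records a loss of compactness, much as defect measures do in fluid mechanics [12]. No uniqueness is claimed for (2.18).

2. For the operator of Theorem 2.1, $T^1$ has linear growth, so the boundedness assumption follows from the discrete Gronwall lemma. Since $T^0=T$, the function $\varepsilon$ has a positive integral on *every* interval on which $x$ is not constant. This is so even when all the $\varepsilon_k$ are zero: the enlargement is needed to describe the limit of the exact method (1.2).

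3. For the same operator and $(x_0,v_0)\ne(\bar x,0)$, no subsequence of $(x^h)$ converges strongly at every point of an interval $[0,\tau]$, $\tau>0$. Otherwise $\varepsilon$ would vanish there, and Theorem 2.1 would give $x\equiv\bar x$.

## 3. Convex Minimization

### 3.1. Exact Trajectories

**Theorem 3.1.** *Let $f$ be proper, convex and lower semicontinuous, let $T=\partial f$, and fix $\gamma\ge0$ and $v_0\in\mathcal H$. For a dense set of points $x_0$ in $\operatorname{int}\operatorname{dom}f$, there is $\tau>0$ such that (1.3) has exactly one solution on $[0,\tau]$ with data $(x_0,v_0)$.*

*Proof.* Near an interior point of its domain, $f$ coincides with a globally Lipschitz convex function. The assertion is local, so we may assume that $f$ is $L$-Lipschitz on $\mathcal H$. Fix $\tau\in\,]0,1]$, put $\rho(t)=e^{\gamma t}$, and equip $X=H^1(0,\tau;\mathcal H)$ with the norm

$$\|k\|^2=\int_0^\tau\rho|\dot k|^2+|k(\tau)|^2 .$$

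Call a curve $x$ a *$\delta$-solution* if $\xi:=-\ddot x-\gamma\dot x\in\partial_{\epsilon(t)}f(x)$ almost everywhere, with $\int\rho\epsilon\le\delta$. Call it *$\delta$-minimal* if, in addition,

$$\int_0^\tau\rho\,\Delta(k)\le\tfrac12\|k\|^2+\delta\quad\forall k\in X,\qquad \Delta(k):=f(x+k)-f(x)-\langle\xi,k\rangle. \tag{3.20}$$

*Stability.* Let $x$ be $\delta$-minimal, and let $y$ be a $\delta$-solution, with corresponding functions $\zeta$ and $\epsilon'$. We claim that, for $d=y-x$ and $t_0\in\{0,\tau\}$,

$$\sup_t\big(|d|^2+|\dot d|^2\big)\le C\big(|d(t_0)|^2+|\dot d(t_0)|^2+\delta\big). \tag{3.21}$$

Put $\pi=\rho\dot d$, so that $\dot\pi=-\rho(\zeta-\xi)$. Since $\Delta+\epsilon\ge0$, we have for every $v\in\mathcal H$

$$\langle\zeta-\xi,v\rangle\le\Delta(d+v)-\Delta(d)+\epsilon'\le\Delta(d+v)+\epsilon+\epsilon'.$$

Multiply by $\rho$ and integrate over $[t_1,t_2]$. Apply (3.20) to $k=d+v$, extended by constants outside that interval, and use $\Delta+\epsilon\ge0$ again. This gives

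$$\langle\pi(t_1)-\pi(t_2),v\rangle\le\frac12\int_{t_1}^{t_2}|\pi|^2+|d(t_2)|^2+|v|^2+3\delta .$$

Take $v=(\pi(t_1)-\pi(t_2))/2$ and $\{t_1,t_2\}=\{t_0,t\}$. We obtain

$$|\pi(t)|^2\le C\Big(|\pi(t_0)|^2+|d(t_0)|^2+\delta+\Big|\int_{t_0}^t|\pi|^2\Big|\Big),$$

and Gronwall's lemma yields (3.21). For $t_0=0$, the argument also applies when $y$ is defined on a shorter interval.

*Construction of $\delta$-minimal curves.* Let $\ell(t)=v_0\int_0^t\rho^{-1}$. For $b\in\mathcal H$, define

$$\Phi_b(k)=\tfrac12\|k\|^2-\int_0^\tau\rho f(b+\ell+k),\qquad G(b)=-\inf_X\Phi_b .$$

The function $G$ is finite, convex and Lipschitz. Choose $\tilde k$ with $\Phi_b(\tilde k)\le\inf\Phi_b+\delta$, and put $\tilde x=b+\ell+\tilde k$. Let $\xi(t)$ be the element of least norm of $\partial f(\tilde x(t))$. It is measurable, as a pointwise limit of Yosida approximations, and $|\xi|\le L$.

Let $k\in X$ represent the linear form $k'\mapsto\int\rho\langle\xi,k'\rangle$. Explicitly,

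$$\rho(t)\dot k(t)=-\int_0^t\rho\xi,\qquad k(\tau)=\int_0^\tau\rho\xi .$$

The curve $x=b+\ell+k$ satisfies $\ddot x+\gamma\dot x=-\xi$, $\dot x(0)=v_0$ and $|x(0)-b|\le2e^\gamma L\tau$. Set $\epsilon=f(x)-f(\tilde x)-\langle\xi,x-\tilde x\rangle\ge0$. Then $\xi\in\partial_\epsilon f(x)$, and

$$\Phi_b(k)=\Phi_b(\tilde k)-\tfrac12\|k-\tilde k\|^2-\int_0^\tau\rho\epsilon .$$

Hence $\int\rho\epsilon\le\delta$ and $\Phi_b(k)\le\inf\Phi_b+\delta$. Expanding $\Phi_b(k+k')\ge\Phi_b(k)-\delta$ shows that $x$ is $\delta$-minimal. Furthermore, for every $b'$,

$$G(b')\ge-\Phi_{b'}(k)\ge G(b)+\langle k(\tau),b'-b\rangle-2\delta .$$

*Passage to the limit.* By Asplund's theorem [5], a continuous convex function on a Hilbert space is Fréchet differentiable on a dense set. Let $b$ be a point of differentiability of $G$. Taking $|b'-b|=r$ above gives

$$|k(\tau)-\nabla G(b)|\le(o(r)+2\delta)/r .$$

So $k(\tau)$ converges as $\delta\to0$. Then $x(\tau)=b+\ell(\tau)+k(\tau)$ and $\rho(\tau)\dot x(\tau)=v_0-k(\tau)$ converge as well. By (3.21) with $t_0=\tau$, the curves converge in $C^1$. The bounded functions $\xi$ consequently converge weakly in $L^2$.

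Both (3.20) and the inequality

$$\int_0^\tau\rho\,\big[f(x)+f^*(\xi)-\langle\xi,x\rangle\big]\le\delta$$

pass to the limit, the latter by weak lower semicontinuity. The limit is thus a $0$-minimal solution of (1.3). By (3.21) with $t_0=0$, it is the only solution with its initial data. Its initial point lies within $2e^\gamma L\tau$ of $b$. As $\tau$ is arbitrarily small and $b$ ranges over a dense set, the theorem follows. □

**Remark 3.1.** The passage from $\tilde k$ to $k$ is a step of Toland's duality [22], and convex duality was applied to second-order evolutions by Aubin and Ekeland [8]. The idea that an action may be minimized without compactness for generic boundary data is suggested by Plaut's theorem on geodesics [19]. Theorem 3.1 is local in time and asserts nothing about the remaining initial points.

### 3.2. Approximate Methods

For convex minimization, the enlargement produced by Theorem 2.2 automatically obeys the continuous analogue of the summability criterion of [17].

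**Corollary 3.1.** *Let $f:\mathcal H\to\mathbb R$ be convex and bounded on bounded sets, with $\operatorname{Argmin}f\ne\emptyset$. Let $\gamma>0$, and suppose that $g_{k+1}\in\partial_{\varepsilon_k}f(x_{k+1})$ in (2.17). Then Theorem 2.2 applies for all initial data. Each limit satisfies $-\ddot x-\gamma\dot x\in\partial_{\varepsilon(t)}f(x)$ almost everywhere and*

$$\gamma\int_0^{+\infty}\big(|\dot x|^2+\varepsilon\big)\le E_0:=f(x_0)-\min f+\tfrac12|v_0|^2. \tag{3.22}$$

*Moreover, $x(t)$ converges weakly to a minimizer of $f$ as $t\to+\infty$.*

*Proof.* The approximate subgradient inequality, tested at $x_k$, gives

$$f(x_{k+1})+\tfrac12|u_{k+1}|^2+\gamma h|u_{k+1}|^2\le f(x_k)+\tfrac12|u_k|^2+\varepsilon_k .$$

So the velocities are uniformly bounded, and $\gamma\int_0^\infty|\dot x^h|^2\le E_0+o(1)$. Since $\partial_\varepsilon f\subset(\partial f)^\varepsilon$, Theorem 2.2 applies. Expand the square in (2.19), divide by $\tau$ and let $\tau\to+\infty$ to obtain (3.22).

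With the notation of that proof, $f(z)\ge f(y^h)+\langle g^h,z-y^h\rangle-o(1)$ for every $z$. Weak lower semicontinuity, Fatou's lemma and separability give $g(t)\in\partial_{\varepsilon(t)}f(x(t))$ almost everywhere.

The rest follows the argument of [1]. For a minimizer $z$, the function $\varphi=\frac12|x-z|^2$ satisfies

$$\ddot\varphi+\gamma\dot\varphi+f(x)-\min f\le|\dot x|^2+\varepsilon\in L^1(0,+\infty).$$

Multiplying by $e^{\gamma t}$ and integrating shows that the positive part of $\dot\varphi$ is integrable. Hence $\varphi$ has a limit, and $x$ and $\dot\varphi$ are bounded. The same inequality now shows that $f(x)-\min f$ is integrable. Being Lipschitz in $t$, it tends to zero.

Thus every weak cluster point of $x(t)$ is a minimizer, and the distance from $x(t)$ to each minimizer converges. Opial's lemma [18] gives weak convergence. □
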